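\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Correlation times, heat conduction and viscosity\\ in rejection-free Monte-Carlo sampling of a Lennard-Jones fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rejection-free scheme of Peters and de With is analyzed for a three-dimensional Lennard-Jones fluid in a periodic box of side $L$, with a cutoff proportional to $L$. Velocities are redrawn at a rate $\gamma\in[0,1]$, and equilibrium correlation times are measured over a window between $L^2$ and $L^{5/2}$. At any state point with positive pressure and normal static fluctuations, we prove that the longest pressure wave has a correlation time of order $\gamma L^2+(\gamma+L^{-2})^{-1}$, and that the density wave is at least this slow. For the pressure wave, never redrawing and redrawing at unit rate thus both give $L^2$, whereas $\gamma=1/L$ gives $L$. The bottleneck without redrawing is a finite heat conductivity. At small fixed activity we verify the static hypothesis. There we also prove that the shear viscosity, defined by the decay of the longest shear wave, is bounded above and below uniformly in $L$.
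\end{abstract}

\maketitle

\section{Introduction}

The cost of simulating a large fluid is set by its longest waves. Local Metropolis moves relax these by diffusion, which takes at least of order $L^2$ sweeps in a box of side $L$. Event-driven Monte-Carlo methods use persistent motion in the hope of doing better \cite{BKW,PdW,MKK,Peters26}.

In the scheme of Peters and de With \cite{PdW} all particles move along straight lines, and pairs collide elastically at random moments while their potential increases. In statistics it is known as the local bouncy particle sampler \cite{BVD}. Its authors observed that a Lennard-Jones fluid is sampled correctly even when the velocities are never redrawn. They left open how its efficiency compares with that of the established methods.

The quantitative theory of such samplers relies on redrawing \cite{ADNR,LW,LL}. Its bounds degenerate as the redrawing rate goes to zero, and its assumptions on the potential exclude the Lennard-Jones core. It is known that lifting can at best take the square root of a diffusive relaxation time \cite{EL}. For related particle algorithms, efficiency and scaling have been studied numerically \cite{LKM,KE}.

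Without redrawing, the scheme conserves mass, momentum and kinetic energy. The question of its efficiency then becomes a classical one: are the transport coefficients of the fluid finite? A finite viscosity is known for three-dimensional lattice gases with product equilibria \cite{EMY,QY}, and it fails in two dimensions \cite{LRY}. Heat conductivities have been bounded for oscillator lattices with conservative noise \cite{BBO}. For interacting particles in the continuum with noise on the velocities, Ref.~\cite{OVY} reaches the Euler scale, where dissipation is invisible. We know of no earlier bounds on viscosity or heat conductivity, uniform in the volume, for a Lennard-Jones fluid with conservative collisions at fixed density.

In this paper we prove such bounds and use them to find how a long-wave correlation time depends on the box size and the redrawing rate. Heat conduction is treated at any density, under a purely static hypothesis. Viscosity is treated at small fixed activity, where no hypothesis is needed. No noise is added to the collisions of Ref.~\cite{PdW}, but the attractive tail of the potential has to be kept.

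\section{The event-driven scheme}

Particles at positions $X=(x_1,\dots,x_N)$ live in the torus $(\mathbb R/L\mathbb Z)^3$, with $L$ a large integer. We absorb $\beta$ in the potential,
\begin{equation}
U=\sum_{\alpha}U_\alpha,\qquad U_\alpha=V(r_{ij}),\qquad V(r)=4\beta\,(r^{-12}-r^{-6})\,\chi(r/L).
\end{equation}
Here $\alpha=\{i,j\}$ runs over pairs and $x_i-x_j=r_{ij}e_{ij}$ is the minimal image. The cutoff $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,\frac14]$ and to $0$ beyond $\frac13$.

Let $\nu_\alpha\in\mathbb R^{3N}$ be the unit vector with entries $e_{ij}/\sqrt2$ and $-e_{ij}/\sqrt2$ for particles $i$ and $j$. Then $\nabla U_\alpha=\kappa_\alpha\nu_\alpha$, with $\kappa_\alpha=\sqrt2\,V'(r_{ij})$. A collision applies $R_\alpha=I-2\nu_\alpha\otimes\nu_\alpha$ to the velocities $v$. The generator is
\begin{equation}
\mathcal Lf=v\cdot\nabla f+\sum_\alpha\max(v\cdot\nabla U_\alpha,0)\,(f\circ R_\alpha-f)+\gamma(\Pi f-f),
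\end{equation}
where $\Pi$ averages over standard Gaussian velocities. So redrawing takes place at Poisson times of rate $\gamma$.

A run starts from the grand-canonical ensemble at activity $z$, with Gaussian velocities, and keeps its particle number. Equilibrium averages are denoted by $\av{\cdot}$. For an observable $g$ of mean zero, the correlation time over a window $T$ is
\begin{equation}
\tau(g)=\frac{K(g)}{\av{g^2}},\qquad K(g)=\int_0^\infty e^{-s/T}\av{g(0)g(s)}\,ds .
\end{equation}
Throughout the paper
\begin{equation}\label{range}
0\le\gamma\le1,\qquad L^2\le T\le L^{5/2}.
\end{equation}
The window may thus be much longer than all the times we find. We write $\lesssim$ and $\asymp$ for bounds that hold for all large $L$, with constants independent of $L$, $\gamma$ and $T$. One unit of time contains of order $L^3$ collisions and is comparable to a sweep.

\subsection{What to expect}

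The following heuristic picture is not used in the proofs. Redrawing acts as a friction, so a density wave needs a time of order $\gamma L^2$ to drain. Without friction one might expect sound to remove the wave in a time $L$. However, the mechanical pressure is the product of the local kinetic temperature and a function of the density. A dense region of slow particles can therefore be at rest next to a dilute region of fast ones. This pattern lasts until the temperature has evened out. If the conductivity is finite, that happens at a rate $\gamma+L^{-2}$. Together these effects suggest the time
\begin{equation}
\tau_*=\gamma L^2+\frac1{\gamma+L^{-2}} .
\end{equation}

\section{A 3-D Lennard-Jones fluid}

\subsection{Long waves}

Put $k=2\pi/L$, $\phi(x)=\cos kx^1$ and $u(x)=k^{-1}(\sin kx^1,0,0)$. The density, pressure, kinetic-energy and shear waves are
\begin{equation}
\begin{aligned}
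g_\rho&=\sum_i\phi(x_i),&
g_p&=\sum_i\phi(x_i)-\sum_{i<j}V'(r_{ij})\,e_{ij}\cdot\bigl(u(x_i)-u(x_j)\bigr),\\
g_e&=\tfrac12\sum_i\phi(x_i)(|v_i|^2-3),\qquad&
g_s&=\sum_i\sin(kx_i^1)\,v_i^2 .
\end{aligned}
\end{equation}
Superscripts on vectors denote components. The first two observables are configurational, and $g_p$ is a Fourier component of the Irving--Kirkwood pressure tensor \cite{IK}.

The virial tensor of a particle, the density and the pressure are
\[
W_i=-\tfrac12\sum_{j\ne i}r_{ij}V'(r_{ij})\,e_{ij}\otimes e_{ij},\qquad
\rho=\frac{\av N}{L^3},\qquad p=\rho+\frac{1}{L^3}\Bigl\langle\sum_iW_i^{11}\Bigr\rangle .
\]
We call $(\beta,z)$ \emph{regular} if $p\gtrsim1$ and
\begin{equation}\label{regular}
\Var\sum_i\psi(x_i)+\sum_{a,b}\Var\sum_i\psi(x_i)W_i^{ab}\lesssim\ell^3
\end{equation}
for all measurable $|\psi|\le1$ supported in a ball of radius $\ell\in[1,L]$. Eq.~\eqref{regular} holds whenever the static structure factors of density and stress are bounded. This is expected throughout the fluid phase, away from coexistence and the critical point.

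\subsection{Heat conduction}

\begin{theorem}\label{heat}
At every regular state point, and in the range \eqref{range},
\[
\tau(g_p)\asymp\tau_*,\qquad \tau(g_\rho)\gtrsim\tau_*,\qquad \tau(g_e)\asymp\frac1{\gamma+L^{-2}} .
\]
\end{theorem}

For $\gamma=0$ the last statement says that the effective thermal diffusivity $1/[k^2\tau(g_e)]$ stays between two positive constants.

The proof regards the colliding pairs as a network of springs. Thanks to the tail of the potential this network is rigid, and in three dimensions it carries a point force to infinity at finite cost. This controls the heat current, which is odd in the velocities.

\subsection{Viscosity}

\begin{theorem}\label{visc}
For every $\beta>0$ there is $z_0>0$ such that the following hold for each $0<z\le z_0$, in the range \eqref{range}.
\begin{enumerate}
\item[(a)] The state point is regular.
\item[(b)] $\tau(g_s)\asymp(\gamma+L^{-2})^{-1}$. In particular, for $\gamma=0$ the kinematic viscosity $1/[k^2\tau(g_s)]$ stays between two positive constants.
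\item[(c)] Let $C_S$ be the normalized autocorrelation function of the structure factor $S=L^{-3}|\sum_je^{\mathrm ikx_j^1}|^2$. There is $c>0$ such that $t^{-1}\int_0^\infty e^{-s/t}C_S(s)\,ds\ge c$ for all $0<t\le c\tau_*$.
\end{enumerate}
\end{theorem}

Part (c) shows that the slow relaxation also affects a translation-invariant observable.

Part (b) is the hardest. The shear stress has a part that depends on positions only, and collisions do not dissipate it. In a solid this part supports shear waves, so the proof has to use that the system can flow. We correct a shear flow locally until it preserves the Gibbs measure, up to a negligible error. The correction comes from the geometric cluster move of Dress and Krauth \cite{DK} and Liu and Luijten \cite{LiuL}: a quarter turn of a cluster reverses its shear stress. We turn this jump into a smooth flow that leads the particles, one at a time, around the repulsive cores.

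\section{Discussion}

Redrawing the velocities has a large effect on efficiency. At a regular state point the pressure wave decorrelates after of order $L^5$ collisions for $\gamma=0$, and also for $\gamma=1$. These rates correspond to the two protocols of Ref.~\cite{PdW}, with Poisson instead of periodic redrawing. The optimal rate is $\gamma\asymp1/L$, where of order $L^4$ collisions suffice.

For comparison, consider Brownian dynamics, the small-step limit of the Metropolis scheme. It has
\[
K(g)=\sup_f\,\av{2gf-f^2/T-|\nabla f|^2}.
\]
Since $\av{g_pf}=-\av{\sum_iu(x_i)\cdot\nabla_if}$, we get $K(g_p)\lesssim L^5$. Taking $f\propto g_\rho$ gives the reverse bound, so $\tau(g_p)\asymp L^2$. For this observable both original protocols therefore scale like Brownian dynamics, and the tuned protocol gains a factor $L$.

We obtain bounds on the transport coefficients, not their convergence as $L\to\infty$. The upper bounds on $\tau$ concern the stated waves, not all observables. Regularity is proved only at small activity, and it is not expected at a critical point, where the test of Ref.~\cite{PdW} was run. A fixed cutoff is not covered, because isolated particles then drop out of the collision network. The straight event-chain variant is not covered either.

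\appendix

\section{Static estimates}

We write $[y]=1+|y|$, and $\|\cdot\|_q$ for the equilibrium $L^q$ norm. Lattice sites $b$ label unit cells, and $i\in b$ means that $x_i$ lies in cell $b$. Let $N_b$ be the number of such particles and
\[
E_b=N_b+\sum_{i\in b}\ \sum_{j\ne i,\ r_{ij}\le2}r_{ij}^{-12}.
\]
For large $N_b$, half of the particles in $b$ have a neighbor within $CN_b^{-1/3}$. Hence $N_b^5\lesssim E_b$, and $N_b^2\le\epsilon E_b+C_\epsilon$ for every $\epsilon>0$. For a set $\Lambda$ of cells put $N_\Lambda=\sum_{b\in\Lambda}N_b$ and $t^\Lambda_b=\sum_{b'\in\Lambda}[b-b']^{-6}$.

\begin{lemma}\label{static}
For all $\beta,z$ there are $c,C>0$ such that
\[
\Bigl\langle\exp\Bigl(c\sum_bt_b^\Lambda E_b\Bigr)\Bigr\rangle\le e^{C|\Lambda|}.
\]
For $z\le1$ these constants depend on $\beta$ only, and $\Pr(N_\Lambda\ge n)\le z^ne^{C|\Lambda|}$. For every $z$, a ball of radius $r\le L/4$ contains fewer than three particles with probability at most $C_ze^{-c_zr^3}$.
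\end{lemma}

\begin{proof}
This is a superstability estimate \cite{Ruelle}, proved by the method of Ref.~\cite{BHK}. We have $V\ge2\beta r^{-12}1_{r\le2}-C[r]^{-6}$. So the pairs with a member in $\Lambda$ have total energy at least
\[
\frac\beta2\sum_{b\in\Lambda}E_b-C|\Lambda|-C\sum_{b\notin\Lambda}t^\Lambda_bN_b^2 .
\]
The partition function in $\Lambda$, given the outside, is at least $1$. Therefore
\[
M:=\bigl\langle\min(z,1)^{-N_\Lambda}e^{\frac\beta2\sum_\Lambda E_b}\bigr\rangle\le e^{C|\Lambda|}\bigl\langle e^{C\sum_bt_b^\Lambda N_b^2}\bigr\rangle<\infty .
\]
The last exponent is at most $C'|\Lambda|+\frac\beta4\sum_y\omega_y\sum_{b\in\Lambda+y}E_b$, with probability weights $\omega_y\propto[y]^{-6}$. Jensen's inequality and translation invariance give $M\le e^{C|\Lambda|}M^{1/2}$, so $M\le e^{2C|\Lambda|}$. The first claim follows by the same use of Jensen's inequality, and the second by Markov's inequality.

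A large ball contains $m\asymp r^3$ cells at distance at least $1$ from each other and from its boundary. Since $V\le0$ for $r\ge1$, its conditional partition function is at least $(1+z)^m$. It is thus empty with probability at most $(1+z)^{-m}$. Apply this to three disjoint smaller balls.
\end{proof}

In particular $\rho\asymp1$, $|p|\lesssim1$, and all moments of $E_b$ are bounded. We use this without comment below.

\begin{proof}[Proof of Theorem \ref{visc}(a)]
We use Theorem 2.1 of Ref.~\cite{PU}. Let a complex pair potential $\tilde V$ have a real part that is stable with constant $B$. Let a complex activity $\tilde z$ satisfy
\[
e^{a+2B}\sup_x\int|\tilde z(y)|\,|e^{-\tilde V(x,y)}-1|\,dy\le a .
\]
Then the Mayer series of $\log Z$ converges absolutely, and the clusters of two or more points rooted at a given point have total absolute weight at most $(e^a-1)e^{2B}$.

Take $\tilde z=ze^{t\psi}$, and choose $\tilde V$ to make the energy $U-t'\sum_i\psi(x_i)W_i^{ab}$. For complex $|t|,|t'|\le1/100$ the lower bound on $V$ used above persists. The hypotheses then hold for small $z$, with $a=O(z)$.

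Only clusters that meet the support of $\psi$ depend on $(t,t')$. By Cauchy's estimate all cumulants of the sums in \eqref{regular} are $O(\ell^3)$. Clusters of two or more points contribute $O(z^2\ell^3)$. Taking $\psi=1$ gives $\rho=z+O(z^2)$ and $p=z+O(z^2)$.
\end{proof}

\section{Variational bounds}

The equilibrium weight of a path with finitely many jumps is unchanged when time and velocities are reversed, because the uphill and downhill variations of $U_\alpha$ differ by its net change. Hence the equilibrium measure is subinvariant for the process stopped at explosion. The total jump rate has a finite mean, so there is no explosion and the measure is invariant.

With $w_\alpha=\nu_\alpha\cdot v$, the process and its time reversal have generators $\mathcal S+\mathcal A$ and $\mathcal S-\mathcal A$, where
\[
\mathcal Sf=\tfrac12\sum_\alpha|\kappa_\alpha w_\alpha|(f\circ R_\alpha-f)+\gamma(\Pi f-f),\qquad
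\mathcal Af=v\cdot\nabla f+\tfrac12\sum_\alpha\kappa_\alpha w_\alpha(f\circ R_\alpha-f).
\]
Define
\[
\mathcal D(f)=\tfrac14\Bigl\langle\sum_\alpha|\kappa_\alpha w_\alpha|(f\circ R_\alpha-f)^2\Bigr\rangle+\gamma\av{(f-\Pi f)^2},\qquad
\|f\|_+^2=\frac{\av{f^2}}T+\mathcal D(f).
\]
Let $(\cdot,\cdot)_+$ be the associated inner product, and $\|g\|_-=\sup\{\av{hg}:\|h\|_+\le1\}$. Note that
\begin{equation}\label{gam}
\|g\|_-^2\le\av{g^2}/\gamma\qquad\text{if }\Pi g=0 .
\end{equation}

Our test functions $f$ are polynomials in $v$ whose coefficients are $C^1$ away from coincident positions, with $f,\,v\cdot\nabla f\in L^3$. The total jump rate has all moments. By Dynkin's formula such $f$ lie in the $L^2$ domains of $\mathcal L$ and $\mathcal L^*$. The next lemma is a form of the standard resolvent method, see e.g.\ Ref.~\cite{LQSY}.

\begin{lemma}\label{var}
For $g\in L^2$ and a test function $f$,
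\begin{align}
|\av{gf}|&\le K(g)^{1/2}\,(\|f\|_++\|\mathcal Af\|_-),\label{lower}\\
K(g)^{1/2}&\le\|f\|_++\|g-\mathcal Af\|_-\qquad\text{if }\av{gf}=0.\label{upper}
\end{align}
\end{lemma}

\begin{proof}
For $h$ in the domain of $\mathcal L$ we have $-\av{h\mathcal Lh}=\lim_{s\to0}\av{(h(s)-h(0))^2}/2s$. Keep only the paths with one jump. Free flight is continuous in measure, so Fatou's lemma gives $-\av{h\mathcal Lh}\ge\mathcal D(h)$.

For $h=(T^{-1}-\mathcal L)^{-1}g$ this yields $\|h\|_+^2\le\av{hg}=K(g)$. Moreover $\av{gf}=(h,f)_++\av{h\mathcal Af}$, which gives \eqref{lower}. If $\av{gf}=0$, then $K(g)=\av{h(g-\mathcal Af)}-(h,f)_+$, which gives \eqref{upper}.
\end{proof}

For a vector field $\Phi(X)\in\mathbb R^{3N}$ put $\Div\Phi=\nabla\cdot\Phi-\Phi\cdot\nabla U$, so that $\av{F\Div\Phi}=-\av{\Phi\cdot\nabla F}$. A direct computation gives
\begin{equation}\label{Alin}
\mathcal A(\Phi\cdot v)=v\cdot Qv,\qquad Q=\nabla\Phi-\sum_\alpha(\Phi\cdot\nabla U_\alpha)\,\nu_\alpha\otimes\nu_\alpha,\qquad \tr Q=\Div\Phi .
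\end{equation}
A field $u$ on the torus is identified with $\Phi_i=u(x_i)$. In this notation $g_p=\Div u$.

\section{The collision network}

Fix $h$ with $\|h\|_+\le1$. For $d=1,2,3$ let $H^{(d)}(X)=\Pi(h\,{:}v^{\otimes d}{:})$ be its Hermite coefficients. These are symmetric tensors with particle blocks $H_i$, $H_{ij}$, $H_{ijl}$. Put $\theta_i=\frac13\tr H_{ii}$ and $H'_{ij}=H_{ij}-\delta_{ij}\theta_iI$. For random variables indexed by the cells write $\tn{Z_b}_q^2=\sum_b\|Z_b\|_q^2$.

Fix a small absolute constant $\epsilon_0$ and a large one $r_0$. Let $r_b$ be the least power of two above $r_0$ such that every ball of radius $\epsilon_0r_b$ centered in $B_b=B(b,10r_b)$ contains at least three particles. By Lemma~\ref{static}, $\Pr(r_b>r)\lesssim e^{-cr^3}$ for $r\le\sqrt L$.

We set $h=0$ on the event that some $r_b$ exceeds $\sqrt L$ or is undefined. This event depends on $X$ only, so $\|h\|_+$ does not increase. The change in $\av{hg}$ is $O(e^{-L})$ whenever $\|g\|_3\le L^C$, which holds for every $g$ below.

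\begin{lemma}\label{net}
Let $1\le q<2$. The following hold at every state point, uniformly in lattice vectors $y,y'$.
\begin{enumerate}
\item[(i)] $\tn{\max_{i\in b,\,j\in b+y,\,l\in b+y'}|H_{ijl}|}_q+\tn{\max_{i\in b,\,j\in b+y}|H'_{ij}|}_q\lesssim1$.
\item[(ii)] Let $\vartheta_b$ be the value of $\theta$ at the particle nearest to $b$, and $\bar\vartheta$ its average over $b$. Then
\[
\tn{\max_{i\in b+y}|\theta_i-\vartheta_b|}_q\lesssim[y],\qquad
\tn{\max_{i\in b}|\theta_i-\bar\vartheta|}_q\lesssim L,\qquad \|\bar\vartheta\|_q\lesssim L^{-1/4}.
\]
\item[(iii)] There is a smooth random vector field $m$ on the torus, with spatial mean $\bar m$ and symmetric gradient $\nabla^sm$, such that
\[
\tn{\max_{i\in b}|H_i-m(x_i)|+\sup_{x\in b}|\nabla^sm|}_q\lesssim1,\qquad
\tn{\max_{i\in b}|H_i-\bar m|}_q\lesssim L,\qquad\|\bar m\|_q\lesssim L^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
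\emph{Dissipation.} The component $D_d$ of degree $d$ of $D=h-h\circ R_\alpha$ is odd in $w_\alpha$. Expanding in the Hermite polynomials $w_\alpha$ and $w_\alpha^3-3w_\alpha$ shows that $\Pi(D_d^2/|w_\alpha|)\lesssim\Pi D_d^2$. Cauchy--Schwarz in $\Pi D_d^2=\Pi(DD_d)$ then gives $\Pi D_d^2\lesssim\Pi(|w_\alpha|D^2)$. Hence, in Hilbert--Schmidt norms,
\begin{equation}\label{diss}
\Bigl\langle\sum_\alpha|\kappa_\alpha|\,|H^{(d)}-R_\alpha^{\otimes d}H^{(d)}|^2\Bigr\rangle\lesssim1,\qquad \av{|H^{(d)}|^2}\lesssim T .
\end{equation}
Call a pair in $B_b$ a \emph{spring} if its length is at least $2$. Springs have $|\kappa_\alpha|\gtrsim r_b^{-7}$. By H\"older's inequality and the tail of $r_b$, for any $Z_{b'}\ge0$ and $q<q_1$,
\begin{equation}\label{conv}
\Bigl\|r_b^{4}\sum_{b'\text{ meets }B_b}Z_{b'}\Bigr\|_q\lesssim\sum_{b'}[b-b']^{-10}\|Z_{b'}\|_{q_1}.
\end{equation}

\emph{Rigidity.} Delete a set $J$ of at most two particles. For a displacement $\Phi$ of the others, let $\varepsilon_b$ be the maximum of $|\nu_\alpha\cdot\Phi|$ over the remaining springs in $B_b$. Choose four particles within $\epsilon_0r_b$ of the vertices of a regular tetrahedron of radius $r_b$ around $b$. Let $m_b$ be the infinitesimal rigid motion that fits $\Phi$ best on them. A tetrahedron is infinitesimally rigid, so the error of the fit is $O(\varepsilon_b)$.

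Any point of $B_b$ has a barycentric coordinate of size at least $\frac14$. It therefore sees three of the vertices at distances $\asymp r_b$ and in uniformly independent directions. Hence $|\Phi_i-m_b(x_i)|\lesssim\varepsilon_b$ for all remaining particles in $B_b$.

For $|b-b'|\le4$ the smaller tetrahedron lies in both balls, so $|m_b-m_{b'}|\lesssim\varepsilon_b+\varepsilon_{b'}$ near $b$. Let $\zeta(x-b)$ be a smooth partition of unity, with $\zeta\ge0$ supported in $[-1,1]^3$, and put $m=\sum_b\zeta(\cdot-b)m_b$. In each cell, $|\Phi_i-m(x_i)|$ and $|\nabla^sm|$ are at most a constant times the sum of the nearby $\varepsilon_b$.

We have $\Delta m=2\nabla\cdot\nabla^sm-\nabla\tr\nabla^sm$, and the gradient of the Green function of the torus is $O(|x|^{-2})$. So
\begin{equation}\label{korn}
m-\bar m=\mathcal G*\nabla^sm,\qquad|\mathcal G(x)|\lesssim|x|^{-2}.
\end{equation}
It follows that, for $i\in b$ not in $J$,
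\begin{equation}\label{point}
|\Phi_i-\bar m|\lesssim\sum_{b'}[b-b']^{-2}\varepsilon_{b'},\qquad|\bar m|\lesssim L^{-3}\sum_{b'}\max_{x_j\in B_{b'}}|\Phi_j| .
\end{equation}

\emph{Part (iii).} Take $\Phi=H^{(1)}$ and $J=\emptyset$. Eqs.~\eqref{diss} and \eqref{conv} give $\tn{\varepsilon_b}_q\lesssim1$. The kernel in \eqref{point} has $\ell^1$ norm $O(L)$. Finally $\|\bar m\|_q\lesssim L^{-3/2}T^{1/2}\le L^{-1/4}$.

\emph{Part (i), indices not all equal.} Some index occurs only once, and by symmetry we may call it $i$. Apply \eqref{point} to the components of $\Phi=H_{\cdot jl}$, with $J=\{j,l\}$. For two cells $b',b''$ put
\[
d(b',b'')^2=\Bigl\langle\sum_{j\in b',\,l\in b''}\Bigl(\sum_{\alpha\cap\{j,l\}=\emptyset}|\kappa_\alpha|\,|\nu_\alpha\cdot H_{\cdot jl}|^2+L^{-3}|H_{\cdot jl}|^2\Bigr)\Bigr\rangle .
\]
The reflections in this sum fix the last two slots. So \eqref{diss} gives $\sum_{b',b''}d(b',b'')^2\lesssim1$.

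In three dimensions $[\,\cdot\,]^{-2}$ is square summable. By \eqref{conv}, \eqref{point} and Cauchy--Schwarz, the maximum of $|H_{ijl}|$ over $i\in b$, $j\in b'$, $l\in b''$ with $i\notin\{j,l\}$ has $L^q$ norm $\lesssim d(b',b'')$. Now sum the squares over $b$ at fixed offsets. The same argument treats $H_{ij}$ with $i\ne j$.

\emph{Part (i), equal indices.} Let $\alpha=\{i,l\}$ be a spring with direction $e$, and let $e'\perp e$ be a unit vector. The reflection $R_\alpha$ exchanges the $e$-components of the two particles and fixes the others. Up to errors of at most $|H^{(d)}-R_\alpha^{\otimes d}H^{(d)}|$ we thus have
\begin{equation}\label{swap}
H_{iii}(e,e,e')\approx H_{lli}(e,e,e'),\qquad H_{ii}(e,e')\approx H_{li}(e,e'),\qquad H_{ii}(e,e)\approx H_{ll}(e,e).
\end{equation}
If the first left side vanishes for all $e\perp e'$, the cubic form is constant on the sphere and hence zero. If the second does, $H_{ii}$ is a multiple of the identity. Their suprema over $e\perp e'$ are therefore norms of $H_{iii}$ and $H'_{ii}$.

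For $i\in b$ the directions of the springs at $i$ are $O(\epsilon_0)$-dense, so they suffice to bound these norms. The previous case, with an exponent $q_1\in(q,2)$, together with \eqref{diss} and \eqref{conv}, completes (i).

\emph{Part (ii).} Any two particles in $B_b$ are joined by two springs. The last relation in \eqref{swap}, part (i) and \eqref{conv} give $\tn{\operatorname{osc}_{B_b}\theta}_q\lesssim1$. Summing along a lattice path gives the first bound, and averaging it over $y$ gives the second. The bound on $\bar\vartheta$ is obtained like that on $\bar m$.
\end{proof}

From now on $q=24/13$, with conjugate exponent $q'=24/11$. By interpolation,
\begin{equation}\label{interp}
\|Z\|_2\lesssim\ell^{3/2}\ \text{ and }\ \|Z\|_4\lesssim\ell^3\quad\Longrightarrow\quad\|Z\|_{q'}\lesssim\ell^{7/4}.
\end{equation}
For a matrix $Q(X)$ we will use the identity
\begin{equation}\label{quad}
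\av{h\,(v\cdot Qv-\tr Q)}=\Bigl\langle\sum_{ij}Q_{ij}:H'_{ij}\Bigr\rangle+\Bigl\langle\sum_i\theta_i\tr Q_{ii}\Bigr\rangle .
\end{equation}

\section{Proof of Theorem \ref{heat}}

\emph{Variances.} Integration by parts gives
\[
\av{g_p^2}=\av{\tr(\nabla u\nabla u)+u\cdot\nabla^2U\,u}\lesssim L^3,\qquad\av{g_pg_\rho}=\tfrac12\rho L^3 .
\]
The first bound uses $|u(x_i)-u(x_j)|\le r_{ij}$. Regularity gives $\av{g_\rho^2}\lesssim L^3$. By Cauchy--Schwarz both variances are $\asymp L^3$. Direct computation shows the same for $g_e$ and $g_s$.

\emph{Upper bounds.} Take $f=u\cdot v$ in \eqref{upper}. Since $r^2|V'|$ is integrable at infinity,
\[
\|f\|_+^2\lesssim(T^{-1}+\gamma)L^5+L^3\lesssim L^3(1+\gamma L^2).
\]
By \eqref{Alin}, $\mathcal Af-g_p=v\cdot Qv-\tr Q$, where $\|\sum_{i\in b,\,j\in b+y}|Q_{ij}|\,\|_4\lesssim[y]^{-6}$. Eq.~\eqref{gam} bounds its squared dual norm by $CL^3/\gamma$.

For a second bound use \eqref{quad}. The first term is $O(L^{3/2})$ by Lemma~\ref{net}(i). In the second write $\theta_i=(\theta_i-\bar\vartheta)+\bar\vartheta$. The first part gives $O(L^{5/2})$. The other gives $\av{\bar\vartheta g_p}=O(L^{3/2})$, by \eqref{interp}. Hence
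\[
K(g_p)\lesssim L^3\bigl(1+\gamma L^2+\min(\gamma^{-1},L^2)\bigr)\lesssim L^3\tau_* .
\]
The same two estimates give $K(g_e)\le\|g_e\|_-^2\lesssim L^3\min(\gamma^{-1},L^2)$. With Lemma~\ref{net}(iii) in place of (ii), they also give
\begin{equation}\label{shearup}
K(g_s)\lesssim L^3\min(\gamma^{-1},L^2).
\end{equation}

\emph{Lower bound from friction.} Take $f=g_\rho$ in \eqref{lower}. Then $\|f\|_+^2\lesssim L$, and $\|\mathcal Af\|_-^2\lesssim L/\gamma$ by \eqref{gam}. As $\gamma\le1$, we get $\tau(g_p),\tau(g_\rho)\gtrsim\gamma L^2$.

\emph{Lower bound from heat conduction.} Take the wave at constant pressure,
\[
f=g_e-\frac p\rho\,g_\rho .
\]
Write $\phi_i=\phi(x_i)$. A collision changes $f$ by $-\frac12(\phi_i-\phi_j)\bigl((e_{ij}\cdot v_i)^2-(e_{ij}\cdot v_j)^2\bigr)$. So $\|f\|_+^2\lesssim L^3(\gamma+L^{-2})$. The overlaps of $f$ with $g_p$, $g_\rho$ and $g_e$ all have size $\asymp L^3$. By \eqref{lower} it remains to prove
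\begin{equation}\label{current}
\|\mathcal Af\|_-\lesssim kL^{3/2}.
\end{equation}
We have
\[
\mathcal Af=\sum_iv_i\cdot\nabla\phi(x_i)\Bigl(\frac{|v_i|^2-3}2-\frac p\rho\Bigr)-\frac14\sum_{i<j}V'(r_{ij})(\phi_i-\phi_j)\bigl(e_{ij}\cdot(v_i-v_j)\bigr)^2e_{ij}\cdot(v_i+v_j).
\]
Its Hermite components have degree three and one. The coefficients of the former, summed over two cells at offset $y$, have $L^4$ norm $O(k[y]^{-6})$. By Lemma~\ref{net}(i) its pairing with $h$ is $O(kL^{3/2})$.

The component of degree one is $\sum_iv_i\cdot(J_i\nabla\phi(x_i)+F_i)$, where
\[
J_i=\Bigl(1-\frac p\rho\Bigr)I+W_i,\qquad
F_i=-\frac12\sum_jV'(r_{ij})\,e_{ij}\bigl(\phi_i-\phi_j-r_{ij}e_{ij}\cdot\nabla\phi(x_i)\bigr).
\]
Taylor's formula gives $\|\sum_{i\in b}|F_i|\,\|_4\lesssim k^2$. In $\sum_iF_i$ the two terms of a pair combine to a trapezoidal error $O(k^3r^3|V'|)$, so $\|\sum_iF_i\|_4\lesssim1$. Writing $H_i=(H_i-\bar m)+\bar m$, we find
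\[
\Bigl|\Bigl\langle\sum_iH_i\cdot F_i\Bigr\rangle\Bigr|\lesssim k^2L^{5/2}+1\lesssim kL^{3/2}.
\]

By cubic symmetry and the definition of $p$, every sum $\sum_i\psi(x_i)J_i$ has mean zero. So \eqref{regular} and \eqref{interp} apply to it. In $\av{\sum_iH_i\cdot J_i\nabla\phi(x_i)}$ split
\[
H_i=(H_i-m(x_i))+(m(x_i)-\bar m)+\bar m .
\]
The first part contributes $O(kL^{3/2})$ by Lemma~\ref{net}(iii). The last contributes $O(L^{-1/4}\,kL^{7/4})$.

In the middle part insert \eqref{korn}. The piece of $\mathcal G$ with $|x|\le1$ is integrable and contributes $O(kL^{3/2})$. Cut the rest into pieces $\mathcal G_\ell$ on dyadic shells $|x|\asymp\ell$. For each $x$,
\[
\Bigl\|\sum_i\mathcal G_\ell(x_i-x)^{\mathsf T}J_i\nabla\phi(x_i)\Bigr\|_{q'}\lesssim k\,\ell^{-2}\ell^{7/4}.
\]
This is summable over dyadic $\ell$, and $\int\|\nabla^sm(x)\|_q\,dx\lesssim L^{3/2}$. This proves \eqref{current} and the theorem.\qed

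\section{A local correction of the shear flow}

Let $\eta$ be a smooth radial probability density in the unit ball. For a pair with $x-x'=re$, define its shear stress at the origin by
\[
s(x,x')=-rV'(r)\,e^1e^2\int_0^1\eta(x'+tre)\,dt .
\]

\begin{proposition}\label{corr}
For $z\le z_0(\beta)$ there is a vector field $\Psi(X)$, of class $C^1$ away from coincident positions, such that
\[
\mathcal R=\Div\Psi+\sum_{i<j}s(x_i,x_j)
\]
satisfies $\|\mathcal R\|_4\lesssim2^{-\sqrt L}$, and
\begin{equation}\label{loc}
\sum_b[b]\,\Bigl\|\sum_{i\in b}\bigl(|\Psi_i|+|\nabla_i\Psi_i|\bigr)\Bigr\|_4+\sum_{b,b'}\Bigl\|\sum_{i\in b,\,j\in b'}|\nabla_j\Psi_i|\Bigr\|_4\lesssim1 .
\end{equation}
\end{proposition}

In this appendix $z\le1$, and the constants do not depend on $z$. We write $V=V_+-V_-$ for the positive and negative parts, and $U_\pm$ for the corresponding pair sums. The function $V_+$ is nonincreasing and vanishes beyond $r=1$, while $V_-\lesssim[r]^{-6}$.

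\subsection{Paths around the cores}

The first lemma says that the barrier a particle has to cross grows more slowly than the energy of the obstacles.

\begin{lemma}\label{free}
Let $\Gamma$ be a segment or a point. Let a configuration have $E_b\le E$ within distance $30$ of $\Gamma$, where $E\ge1$. Put $\delta=c_1E^{-1/13}$, with $c_1$ a small constant. Call a path \emph{free} if it stays farther than $\delta$ from all particles. Call a point \emph{open} if it lies on a free path of diameter at least $\frac12$.
\begin{enumerate}
\item[(a)] Every unit ball centered on $\Gamma$ contains an open point.
\item[(b)] Two open points within distance $5$ of $\Gamma$ are joined by a free path within distance $10$ of $\Gamma$.
\item[(c)] A point within distance $11$ of $\Gamma$, and at least $\delta/2$ from all particles, has repulsive energy $O(E^{25/26})$.
\end{enumerate}
\end{lemma}

\begin{proof}
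Lift the configuration to $\mathbb R^3$, and let $\mathcal N$ be the open $10$-neighborhood of $\Gamma$. Consider the connected components of the union of the closed $\delta$-balls around the particles. Those that meet $\mathcal N$ have diameter below $\frac1{10}$. Otherwise a bounded number of cells would hold $c/\delta$ pairs at distance at most $2\delta$. Their energy $c'\delta^{-13}$ is too large if $c_1$ is small.

We use the Phragm\'en--Brouwer property of the $3$-sphere \cite{Wilder}: if none of finitely many disjoint closed sets separates two points, neither does their union.

For (a), fill in the holes of the small components. The filled sets are disjoint or nested, so they cannot cover a unit ball. An uncovered point is separated from infinity by none of them, and is therefore open.

For (b), merge the complement of $\mathcal N$ with the components that meet it. This set misses the convex $5$-neighborhood of $\Gamma$, so it does not separate the two points. No remaining component does either, since each open point can leave a ball of radius $\frac1{10}$ that contains the component.

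For (c), if $m$ particles lie within distance $r\le1$ of the point, then $m(m-1)(2r)^{-12}\lesssim E$. So $m\lesssim1+\sqrt E\,r^6$. Summing $mr^{-12}$ over dyadic $r\ge\delta/2$ gives $O(\delta^{-12}+\sqrt E\,\delta^{-6})=O(E^{25/26})$.
\end{proof}

\subsection{The cluster move}

Let $\sigma(x^1,x^2,x^3)=(-x^2,x^1,x^3)$. This isometry of the torus satisfies $s(\sigma x,\sigma x')=-s(x,x')$. Take a smooth radial function $0\le\xi\le1$ that vanishes for $|x|\le10$ and equals $1$ for $|x|\ge11$. Put
\[
B(x,y)=\prod_{l=0}^3\xi(\sigma^lx-y),\qquad \pi(x,y)=1-B(x,y)\,e^{V(|x-y|)}\in[0,1].
\]
Then $\pi+|\nabla\pi|\lesssim\bar\pi(x,y):=\sum_l[\sigma^lx-y]^{-6}$. Bond all pairs independently, with probabilities $\pi$.

For an ordered tuple $I=(i_1,\dots,i_n)$ of distinct labels define
\[
G_I(X)=\frac{s(x_{i_1},x_{i_2})}{2(n-2)!}\;C(x_I)\prod_{i\in I,\ j\notin I}\bigl(1-\pi(x_i,x_j)\bigr).
\]
Here $C(x_I)$ is the probability that the bonds inside $I$ connect every member to $i_1$ or $i_2$. Summing over the possible clusters gives $\sum_IG_I=\sum_{i<j}s(x_i,x_j)$. We call the particles outside $I$ the \emph{background}.

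Let $\sigma_I$ rotate the particles in $I$ only. In $G_Ie^{-U}$ they are coupled to the background through $B$ alone, and $B(\sigma x,y)=B(x,y)$. So $G_Ie^{-U}$ changes sign under $\sigma_I$. For every smooth $F$ it follows that
\begin{equation}\label{flip}
\av{G_IF}=\tfrac12\av{G_I\,(F-F\circ\sigma_I)} .
\end{equation}
On the support of $G_I$, both $x_I$ and $\sigma x_I$ are at distance at least $10$ from the background.

For a tuple $a=(a_1,\dots,a_n)$ of lattice sites put
\[
G_{I,a}=G_I\prod_l\zeta(x_{i_l}-a_l),\qquad \ell(a)=n+\max_l|a_l|,\qquad
A(a)=\frac{\omega(a_1,a_2)}{n!}\sum_{\mathcal F}\prod_{\{l,l'\}\in\mathcal F}\bar\pi(a_l,a_{l'}).
\]
The sum is over the spanning forests rooted at $1$ and $2$. The weight $\omega$ equals $[a_1-a_2]^{-7}$ if the segment between $a_1$ and $a_2$ passes within distance $5$ of the origin, and is zero otherwise.

The probability $C(x_I)$ is at most the sum over forests of the products of $\pi$. Its derivative with respect to one bond probability is the probability that this bond is pivotal, and is bounded by the forests containing that bond. Thus $G_{I,a}$ and its first derivatives are bounded by $C^nA(a)$, times a fixed power of the local energies and of sums such as $\sum_j\bar\pi(x_i,x_j)$. A derivative in a distant particle $j$ carries the factor $\sum_{i\in I}\bar\pi(x_i,x_j)$.

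There are at most $n^{n}$ forests, $\sigma$ preserves $|x|$, and $\sum_y[y]^{-6+5/2}<\infty$. Summing from the leaves inward gives
\begin{equation}\label{tree}
\sum_{a_1,\dots,a_n}A(a)\,\ell(a)^{5/2}\le C^n .
\end{equation}

\subsection{From a jump to a flow}

We now route the jump $X\to\sigma_IX$ along paths, in the spirit of canonical paths \cite{JS}. Fix $I$ and $a$ with $n\le\sqrt L$, and write $x_l$ for $x_{i_l}$.

Choose storage sites $b_1,\dots,b_n$ within distance $Cn$ of the origin, at distance at least $100$ from each other and from all $a_l$ and $\sigma a_l$. Let $\Lambda_0$ consist of the cells within distance $50$ of these $3n$ sites. Let $\Lambda$ consist of the cells within distance $50$ of the segments $[a_l,b_l]$ and $[\sigma a_l,b_l]$, and let $\Lambda'$ be its $10$-neighborhood. Then $|\Lambda_0|\lesssim n$ and $|\Lambda'|\lesssim n\ell(a)$.

\emph{Rounding.} To obtain smooth dependence on $X$, we choose the paths from a randomly rounded configuration. Let $\tilde E_b\ge E_b$ be the version of $E_b$ with smooth cutoffs of range $3$, and put $\mathsf E=\log\sum_{b\in\Lambda}e^{\tilde E_b}$. Choose a power of two $E\in[\mathsf E,4\mathsf E]$, with probabilities given by a smooth dyadic partition of unity.

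Put $\varepsilon=c_2E^{-2}$, where $c_2$ is a small power of two. Round each particle independently to $x'\in\varepsilon\mathbb Z^3$, with probability $\zeta((x-x')/\varepsilon)$. The \emph{datum} $D$ consists of $E$, the points $x'_1,\dots,x_n'$, and the set $D_0$ of rounded background points in $\Lambda$. There are countably many data, and $P(D|X)$ is smooth in $X$. Distances in $\Lambda$ are at least $E^{-1/12}\gg\varepsilon$, so rounding changes them by bounded factors only.

\emph{Storage.} Let $E_l$ be $1$ plus the largest local energy of $D_0$ within distance $30$ of $b_l$, and put $\delta_l=c_1E_l^{-1/13}$. By Lemma~\ref{free}(a), choose a point $o_l$ within distance $1$ of $b_l$ that is open for $D_0$ with clearance $\delta_l$. Particle $l$ will be stored at
\begin{equation}\label{store}
o_l+\frac{\delta_l}{100}\,(x_l-a_l).
\end{equation}
It is important that $o_l$ and $\delta_l$ depend on $D_0$ only.

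\emph{Moves.} For each datum that is compatible with some $X$ in the support of $G_{I,a}$, we fix a plan. Cut the torus along a plane $x^1=\mathrm{const}$ at distance at least $20$ from all $a_l$. This is possible because $n\le\sqrt L$. Treat the particles one at a time, in decreasing order of their rounded first coordinate.
\begin{enumerate}
\item Translate the particle by $(1,0,0)$. Its rounded distances to the nearby unmoved members of $I$ increase. The end point is open, since the particle could continue in the same direction.
\item Translate it along a free path until its rounded position is $o_l$. The obstacles are $D_0$ and the other members of $I$, each at the position it would have if it had started at its rounded position. Their local energies are $O(E)$, by Lemma~\ref{free}(c) for the stored ones. So Lemma~\ref{free}(b) applies with a clearance $\delta\asymp E^{-1/13}$, $\delta\le\min_l\delta_l$. We approximate the path by a self-avoiding one on a grid of mesh $\delta/100$. Its length in any cell is then $O(\delta^{-2})$.
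\item Interpolate linearly from $o_l+x_l-x_l'$ to the position \eqref{store}.
\end{enumerate}
When all particles are stored, rotate each in turn by a quarter turn around its $o_l$. Finally perform steps 1--3 for $\sigma_IX$ and $\sigma a$, with the same storage points, in reverse.

The result is a piecewise smooth family of maps $T_{D,t}$ that joins the identity to $\sigma_I$. Each acts on every $x_l$ by a similarity with ratio between $\delta_l/100$ and $1$, and fixes the background. Define
\begin{equation}\label{Psi}
\Psi^{I,a}(Y)=\sum_D\int dt\;\frac{G_{I,a}(X)\,P(D|X)\,e^{U(Y)-U(X)}}{\det\nabla T_{D,t}}\;(\partial_tT_{D,t})(X)\bigg|_{X=T_{D,t}^{-1}Y}.
\end{equation}
A change of variables gives $\av{\Psi^{I,a}\cdot\nabla F}=\av{G_{I,a}(F\circ\sigma_I-F)}$. We put
\[
\Psi=-\frac12\sum_{n\le\sqrt L}\ \sum_{I,a}\Psi^{I,a}.
\]
By \eqref{flip}, $\mathcal R=\sum_{|I|>\sqrt L}G_I$. The bounds below show that the sums in \eqref{Psi}, and their first derivatives, converge locally uniformly.

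\subsection{Estimates}

Fix a small $\epsilon>0$. We bound everything by a function of the current configuration,
\[
\Xi(Y)=|\Lambda|^{C\epsilon}\exp\Bigl(C\epsilon\max_{b\in\Lambda'}E_b(Y)+C\epsilon\sum_bt_b^{\Lambda_0}E_b(Y)\Bigr).
\]
The constant $C$ in $\Xi$ may grow from line to line, but it does not depend on $\epsilon$.

\emph{Energy.} Let $Y=T_{D,t}X$. Let $I'\subset I$ consist of the particles that are at their initial or final position, or are in step 1 or its reverse. In step 1 no distance below $1$ decreases by more than $C\varepsilon$. Since $\varepsilon E^{13/12}\lesssim1$,
\begin{equation}\label{mono}
U_+(y_{I'})\le U_+(x_I)+C .
\end{equation}
These particles do not repel the background. A stored particle keeps a clearance $\delta_l/2$ from the background, and a particle in step 2 keeps a clearance $\delta/2$ from all others. Lemma~\ref{free}(c) gives
\[
U_+(Y)-U_+(X)\le U_+(y_{I'})-U_+(x_I)+CE^{25/26}+C\sum_lE_l^{25/26}.
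\]

The loss of attraction is at most the attraction in $X$ of the pairs that meet $I$. If $n_b$ members of $I$ start in cell $b$, then
\[
U_-(X)-U_-(Y)\lesssim\sum_bn_b^2+\sum_bt_b^{\Lambda_0}N_b(Y)^2,\qquad\sum_bn_b^2\le\epsilon U_+(x_I)+C_\epsilon n .
\]
Put $E_*=E+\max_{\Lambda'}E_b(X)$. The background is the same in $X$ and $Y$, so
\[
E_*\lesssim U_+(x_I)+n+\max_{\Lambda'}E_b(Y)+\log|\Lambda|,\qquad\sum_lE_l\lesssim n+\sum_{\Lambda_0}E_b(Y).
\]
The inverse Jacobian is at most $C^n\prod_lE_l$.

Apart from $U_+(y_{I'})-U_+(x_I)$, the logarithm of every cost is thus sublinear in the energies. For any fixed power $M$ we obtain
\begin{equation}\label{weight}
\frac{E_*^M\,e^{U(Y)-U(X)}}{\det\nabla T_{D,t}}\le C_\epsilon^n\,\Xi(Y)\,e^{U_+(y_{I'})-(1-C\epsilon)U_+(x_I)}\le C_\epsilon^n\,\Xi(Y).
\end{equation}
The last step uses \eqref{mono} and $U_+(y_{I'})\lesssim\sum_{\Lambda_0}E_b(Y)$.

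\emph{Sum over data.} Different terms in \eqref{Psi} have different starting points $X$, so their probabilities need not add up to one. Fix $Y$, $E$ and $D_0$. Fix also which particle is moving, its rounded starting position, and whether each other particle is unmoved, stored, rotated or delivered. These last choices number at most $Cn4^n\varepsilon^{-3}$.

By \eqref{store}, the starting positions of all resting particles are now determined. Their rounding probabilities therefore add up to at most one. We bound the probability of $E$ and the rounding probability of the moving particle by one. For each datum, the contributing times cover a path length bounded by a fixed power of $E$. The probabilities of $D_0$ add up to one. A spare factor $E^{-1}$ from \eqref{weight} makes the sum over $E$ converge.

\emph{Sum over labels.} Each resting particle $l$ lies within a bounded distance of $a_l$, $b_l$ or $\sigma a_l$. If $N'$ particles are near a given site, labels can be assigned there in at most $N'!\le e^{N'^2}$ ways. So the number of choices for the resting labels is at most $C^n\exp(C\sum_{\Lambda_0}N_b(Y)^2)\le C_\epsilon^n\Xi(Y)$. There is no choice at all unless $N_{\Lambda_0}(Y)\ge n-1$. We conclude that
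\begin{equation}\label{ptw}
\sum_I|\Psi_i^{I,a}(Y)|\le C_\epsilon^nA(a)\,\Xi(Y)\,1\{y_i\in\Lambda,\ N_{\Lambda_0}(Y)\ge n-1\}.
\end{equation}

\emph{Derivatives.} Differentiate \eqref{Psi} at fixed $D$ and $t$. The map $T_{D,t}^{-1}$ is affine with norm $O(1/\delta)$. Derivatives of the rounding probabilities of one particle have total absolute value $O(1/\varepsilon)$. They vanish, as do the derivatives of $\mathsf E$, for particles outside $\Lambda'$.

The difference $U(Y)-U(X)$ involves only pairs that meet $I$, and these have lengths $\gtrsim E^{-1/12}$. All short-range factors are therefore bounded by a fixed power of $nE_*$, which \eqref{weight} absorbs. The long-range factors are at most $C^n$ times sums $1+\sum_{b'}[b-b']^{-6}N_{b'}(Y)$, where $b$ is in $\Lambda_0$ or is the cell of the moving particle. These sums have bounded moments.

Hence $\sum_I|\nabla_j\Psi_i^{I,a}|$ obeys \eqref{ptw}, multiplied by $[\operatorname{dist}(y_j,\Lambda')]^{-6}$ and by a factor whose moments of any fixed order are at most $C^n$.

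\emph{Summation.} By Lemma~\ref{static}, $\av{\exp(c\max_{\Lambda'}E_b)}\lesssim|\Lambda'|$. Now fix $\epsilon$ so small that $\|\Xi\|_{16}\le C^n|\Lambda|^{1/4}$. The same lemma gives $\Pr(N_{\Lambda_0}\ge n-1)\le C^nz^{n-1}$.

We apply H\"older's inequality, and use $[b]\lesssim\ell(a)$ on $\Lambda$. The contribution of the tuple $a$ to \eqref{loc} is then at most
\[
C^nz^{(n-1)/8}A(a)\,|\Lambda|^{1/4}\bigl(\ell(a)|\Lambda|+|\Lambda'|^2\bigr)\le C'^{\,n}z^{(n-1)/8}A(a)\,\ell(a)^{5/2}.
\]
By \eqref{tree} the sum over $a$ and $n$ converges for small $z$.

For $n>\sqrt L$ no particle is moved. The same count of labels, with $\Lambda_0$ the cells near the $a_l$, gives $\|\sum_I|G_{I,a}|\,\|_4\le C^nz^{n/8}A(a)$. Hence $\|\mathcal R\|_4\lesssim2^{-\sqrt L}$ for small $z$. This proves Proposition~\ref{corr}.\qed

\section{Proof of Theorem \ref{visc}(b) and (c)}

\emph{Part (b).} The upper bound is \eqref{shearup}. For the lower bound let $u_s=k^{-1}(0,\sin kx^1,0)$, so that $g_s=k\,u_s\cdot v$.

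We have $\eta*\phi=\mu\phi$ with $\mu\to1$ as $L\to\infty$. Let $s^c$, $\Psi^c$ and $\mathcal R^c$ be the translates of $s$, $\Psi$ and $\mathcal R$ to a center $c$. Integrating $\nabla u_s$ along a pair gives
\[
-u_s\cdot\nabla U_\alpha=\mu^{-1}\int\phi(c)\,s^c(x_i,x_j)\,dc .
\]
Take $f=(u_s+\tilde\Psi)\cdot v$, where $\tilde\Psi=\mu^{-1}\int\phi(c)\Psi^c\,dc$. By \eqref{loc}, $\|\sum_{i\in b}|\tilde\Psi_i|\,\|_4\lesssim1$. Therefore
\[
\av{g_sf}=\frac{\rho L^3}{2k}+O(L^3)\asymp L^4,\qquad\|f\|_+^2\lesssim L^5(\gamma+L^{-2}).
\]
By \eqref{Alin},
\[
\mathcal Af=\sum_i\phi(x_i)\,v_i^1v_i^2+\mu^{-1}\!\int\phi(c)\,v\cdot Q^cv\,dc,\qquad
Q^c=\nabla\Psi^c+\sum_\alpha(s_\alpha^c-\Psi^c\cdot\nabla U_\alpha)\,\nu_\alpha\otimes\nu_\alpha,
\]
and $\tr Q^c=\mathcal R^c$. The first sum has traceless blocks, so its dual norm is $O(L^{3/2})$ by Lemma~\ref{net}(i).

For $c$ in cell $b$, Eq.~\eqref{loc} and translation invariance give
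\[
\Bigl\|\sum_{i\in b+y,\ j\in b+y'}|Q^c_{ij}|\Bigr\|_3\le w(y,y'),\qquad
\Bigl\|\sum_{i\in b+y}|\tr Q^c_{ii}|\Bigr\|_3\le w(y).
\]
The weights do not depend on $c$, and $\sum w(y,y')+\sum[y]\,w(y)\lesssim1$. Eq.~\eqref{quad} can be written as
\[
\av{h\,v\cdot Q^cv}=\Bigl\langle\sum_{ij}Q^c_{ij}:H'_{ij}\Bigr\rangle+\Bigl\langle\sum_i(\theta_i-\vartheta_b)\tr Q_{ii}^c\Bigr\rangle+\av{(h+\vartheta_b)\mathcal R^c}.
\]
Integrate the absolute values over $c$. By Lemma~\ref{net}(i) and (ii) the first two terms give $O(L^{3/2})$. The last gives $O(L^3T^{1/2}2^{-\sqrt L})$.

Thus $\|\mathcal Af\|_-^2\lesssim L^3$. Now \eqref{lower} yields $K(g_s)\gtrsim L^3/(\gamma+L^{-2})$, which proves (b).

\medskip
\emph{Part (c).} Let $f=g_\rho$ if $\gamma L^2$ is the larger term in $\tau_*$, and $f=g_e-(p/\rho)g_\rho$ otherwise. In both cases we have shown that $\mathcal D(f)+\|\mathcal Af\|_-^2\lesssim L^3/\tau_*$.

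For $t\le T$ let $\mathcal B=(1-t\mathcal L)^{-1}$ be the transition operator over an exponential time $\varsigma$ of mean $t$. As in Lemma~\ref{var}, $h=t\mathcal Bf$ has $\|h\|_+^2\le t\av{f^2}$. Hence
\[
\tfrac12\av{(f(\varsigma)-f(0))^2}=\av{f(f-\mathcal Bf)}=\av{h(\mathcal A-\mathcal S)f}\lesssim L^3(t/\tau_*)^{1/2}.
\]
By translation the same holds with sine in place of cosine. It therefore holds for the complex wave $\hat f$, in which $\phi$ is replaced by $e^{\mathrm ikx^1}$.

The cumulant bounds from the proof of (a), and the independence of the velocities, give $\|\hat f\|_8\lesssim L^{3/2}$. Let $F$ and $g$ be the centered versions of $L^{-3}|\hat f|^2$ and $S$. By interpolation between $L^2$ and $L^8$,
\[
\|F-\mathcal B^*F\|_2\le\|F(\varsigma)-F(0)\|_2\to0\qquad\text{as }t/\tau_*\to0,
\]
uniformly in $L$ and $\gamma$.

The cumulant bounds and translation invariance also give $\av{g^2}=\av S^2+O(L^{-3})\asymp1$. The conditional mean of $L^{-3}|\hat f|^2$ given $X$ is $S$ in the first case, and $(p/\rho)^2S+3N/(2L^3)$ in the second. Since $\Var N\lesssim L^3$, we have $\av{gF}\gtrsim1$ in both.

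For $t\le c\tau_*$ with $c$ small it follows that $\av{F\,\mathcal Bg}\gtrsim1$, so $\|\mathcal Bg\|_2\gtrsim1$. Dissipativity of $\mathcal L$ gives $\av{g\,\mathcal Bg}\ge\|\mathcal Bg\|_2^2$, which proves (c).\qed

\end{document}
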